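\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb{E}}
\def\cM{\mathcal{M}}
\def\sub{\mathsf{subsample}}
\def\poi{\mathsf{poisson}}
\def\KL{\mathrm{KL}}
\def\ii{\mathrm{i}}

\title{Subsampled R\'enyi Differential Privacy from Few Orders:\\ A Sharp Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known tight bounds on the order-$\alpha$ R\'enyi differential privacy (RDP) of a generic subsampled mechanism use the RDP of the base mechanism at $\alpha-1$ orders. \citet{wbk} proposed approximating their bound from $O(\log\alpha)$ orders. We show that this is impossible in general, and that $\Theta(\sqrt\alpha)$ orders are necessary and sufficient for a constant-factor bound. With orders fixed in advance, the number needed to lose at most a factor $R$ at sampling rate $\gamma$ is $(\frac2\pi\arccos(\sqrt\gamma)\,c+o(1))\sqrt\alpha$, where $\prod_{l\ge1}\coth^2((2l-1)c^2)=R$. For $\gamma\le1/4$, with or without adaptivity, the optimal loss from $N\ge2$ orders is $e^{\Theta(\alpha/N^2)}$ when $N\ll\sqrt\alpha$, and $1+e^{-\Theta(N^2/\alpha)}$ when $\sqrt\alpha\ll N\ll\alpha$.
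\end{abstract}

\section{Introduction}

R\'enyi differential privacy \citep{mironov} describes a mechanism $\cM$ by a curve $\epsilon_\cM(\cdot)$, with one value for each order. Composition acts on each order separately, so a moments accountant \citep{abadi} can work with a short list of orders. Subsampling mixes the orders. To bound the RDP of a subsampled mechanism at the single order $\alpha$, the amplification theorem of \citet{wbk} reads all of $\epsilon_\cM(2),\dots,\epsilon_\cM(\alpha)$. The later tight formula for Poisson sampling does the same \citep{zhuwang,steinke}.

Wang et al.\ built their \emph{analytical moments accountant} on evaluation access to $\epsilon_\cM$. To make it scale to large orders, they proposed a shortcut that uses $O(\log\alpha)$ evaluations. This raises a question about every possible amplification theorem: how many values of the RDP curve are needed to determine the privacy of the subsampled mechanism to a given accuracy? Our contributions are as follows.

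\begin{itemize}
\item[\textbf{(i)}] We prove an amplification theorem with $O(\sqrt{\alpha\log(1/\eta)})$ terms (Theorem~\ref{thm:upper}). It is valid for all mechanisms. It is within a factor $1+\eta$ of the full binomial formula whenever one pair of datasets attains the RDP curve.
\item[\textbf{(ii)}] We prove matching lower bounds (Theorem~\ref{thm:lower}). They apply to bounds of any algebraic form, which may choose their orders adaptively and may use fractional orders or orders above $\alpha$.
\item[\textbf{(iii)}] For orders fixed in advance, we find the exact leading constant at every accuracy. It is determined by a ratio of Jacobi theta values.
\item[\textbf{(iv)}] We show that the accuracy claimed for the $O(\log\alpha)$ shortcut requires $\Omega(\sqrt{\alpha/\log\alpha})$ evaluations (Proposition~\ref{prop:fast}). A procedure that uses fewer, and is always that close to the bound of Wang et al., must under-report the privacy loss of some mechanism.
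\end{itemize}

The lower bounds concern generic accounting at a prescribed order $\alpha$. They do not prevent faster evaluation for a particular mechanism, such as the Gaussian.

\section{Background and Related Work}

\textbf{R\'enyi Differential Privacy.} Datasets are multisets. For $\beta>1$, let $\varphi_\beta(x)=x^\beta-1-\beta(x-1)$, which is convex and nonnegative. The R\'enyi divergence satisfies $e^{(\beta-1)D_\beta(p\|q)}-1=\E_q\varphi_\beta(p/q)$. We write $\epsilon_\cM(\beta)$ for the supremum of $D_\beta(\cM(X)\|\cM(X'))$ over ordered pairs of adjacent datasets, and put
\[
H_\cM(\beta)=e^{(\beta-1)\epsilon_\cM(\beta)}-1 .
\]
We assume that adjacent output distributions are mutually absolutely continuous, since otherwise $H_\cM\equiv\infty$.

\textbf{Subsampling and the Binomial Formula.} Throughout, $\alpha\ge2$ is an integer and $0<\gamma<1$. The procedure $\sub$ draws $m=\gamma n$ of the $n$ records without replacement, and is paired with replace-one adjacency. The procedure $\poi$ keeps each record independently with probability $\gamma$, and is paired with add/remove adjacency. Define
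\[
f(x)=\varphi_\alpha(1-\gamma+\gamma x)=\sum_{j=2}^\alpha\binom\alpha j\gamma^j(1-\gamma)^{\alpha-j}\varphi_j(x),
\qquad
L_\cM=\sum_{j=2}^\alpha\binom\alpha j\gamma^j(1-\gamma)^{\alpha-j}H_\cM(j).
\]
The quantity $\frac1{\alpha-1}\log(1+L_\cM)$ is the lower bound in \citet[Proposition~11]{wbk}. It is also the tight Poisson bound in \citet[Theorem~34]{steinke}.

\begin{definition}
A mechanism is \emph{regular} if one ordered pair of adjacent datasets attains $\epsilon_\cM(\beta)$ for all $\beta>1$. Given positive distributions $p,q$ on a finite set, the \emph{switch mechanism} takes binary records, and samples from $p$ if its input contains a $1$ and from $q$ otherwise.
\end{definition}

Counting queries with Gaussian or Laplace noise are regular. Switch mechanisms satisfy pure differential privacy. The next lemma explains why $L_\cM$ is the right benchmark for both sampling schemes.

\begin{lemma}\label{lem:sample}
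Let $\Lambda_\cM$ be the supremum of $\E_qf(p/q)$ over ordered pairs of adjacent output distributions. Then
\[
H_{\cM\circ\poi}(\alpha)\le\Lambda_\cM\le L_\cM,\qquad H_{\cM\circ\sub}(\alpha)\le4\Lambda_\cM .
\]
If $\cM$ is regular, then $\Lambda_\cM=L_\cM$. If it is a regular switch mechanism, then $H_{\cM\circ\poi}(\alpha)=H_{\cM\circ\sub}(\alpha)=L_\cM$.
\end{lemma}

The Poisson statement is due to Steinke, and the factor $4$ comes from adapting the case analysis in \citet[Lemma~17]{wbk}. Appendix~\ref{app:sample} gives a proof for completeness.

\begin{definition}[Accountants]
An \emph{$N$-order accountant} is given $\alpha$, $\gamma$ and $\epsilon_\cM(\infty)$. It reads the exact value of $\epsilon_\cM$ at no more than $N$ orders in $(1,\infty)$ and deterministically outputs a number $U$. It is \emph{oblivious} if the orders do not depend on $\cM$, and \emph{adaptive} in general. It has \emph{loss} $R$ if $L_\cM\le U\le RL_\cM$ for every regular $\cM$.
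\end{definition}

Loss $R$ means that the reported parameter $\frac1{\alpha-1}\log(1+U)$ exceeds the benchmark by at most a factor $R$, and also by at most an additive $\frac{\log R}{\alpha-1}$.

\textbf{Other Related Work.} \citet{zhuwang} give truncated approximations to the binomial formula. \citet{tcdp} and \citet[Section~6]{steinke} give amplification bounds that depend on only a few parameters of the curve. These do not guarantee a bounded loss on every regular mechanism. Mechanism-specific analyses include \citet{mtz}, \citet{schuchardt}, \citet{birrell} and \citet{bok}. The logarithmic-time searches for the best \emph{output} order in \citet{wbk} and \citet{bok} address a different question. We know of no earlier lower bound on the number of input orders, and of no generic constant-loss bound that uses $o(\alpha)$ of them.

Our tools are classical. Alternation arguments based on Descartes' rule are standard for exponential sums \citep{braess}. Turning an approximation lower bound into two measures with matching moments is a familiar device in statistics \citep{lns}. Theta functions describe the error of the trapezoidal rule on a Gaussian \citep{tw}. A related square-root phenomenon is the approximation of $x^d$ by polynomials of degree about $\sqrt d$ \citep{nr}.

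\section{Our Results}

The constants are expressed through
\[
\vartheta(c)=\prod_{l\ge1}\coth^2\big((2l-1)c^2\big),\qquad a(\gamma)=\frac2\pi\arccos\sqrt\gamma .
\]
The function $\vartheta$ decreases continuously from $\infty$ to $1$ on $(0,\infty)$. Let $c(R)$ be its inverse. The two expressions in \eqref{eq:theta} below give
\begin{equation}\label{eq:ends}
c(1+\eta)^2\sim\tfrac12\log(4/\eta)\quad(\eta\to0),\qquad c(R)^2\sim\frac{\pi^2}{8\log(2R)}\quad(R\to\infty).
\end{equation}
In the theorems, $o(1)$ refers to $\alpha\to\infty$ with $R$ fixed, and is uniform in $\gamma$.

\subsection{Privacy Amplification from Few Orders}

\begin{theorem}[Sparse Amplification]\label{thm:upper}
In each case below there are at most $N$ orders $\beta_i\in[2,\alpha]$ and weights $c_i\ge0$, independent of the mechanism, such that $U_\cM=\sum_ic_iH_\cM(\beta_i)$ satisfies
\[
H_{\cM\circ\poi}(\alpha)\le U_\cM\quad\text{and}\quad H_{\cM\circ\sub}(\alpha)\le4U_\cM
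\]
for every $\cM$, and $L_\cM\le U_\cM\le RL_\cM$ for every regular $\cM$.
\begin{itemize}
\item[(a)] $R>1$ is fixed and $N=(a(\gamma)c(R)+o(1))\sqrt\alpha$.
\item[(b)] $2\le N\le\sqrt\alpha$ and $R=3\exp\big(\pi^2\alpha/(N-1)^2\big)$.
\item[(c)] $N\ge C\sqrt\alpha$ and $R=1+\exp\big(-N^2/(C\alpha)\big)$, where $C$ is an absolute constant. In this case the orders are integers.
\end{itemize}
\end{theorem}

\textbf{Which Orders to Use.} In (b), the orders are the Chebyshev nodes $2+(\alpha-2)\sin^2\frac{\pi i}{2(N-1)}$, for $0\le i<N$. Part (a) uses nodes of the same type, drops those well below $\gamma\alpha$, and adds $O(\alpha^{1/4})$ integer orders near the two ends.

\textbf{Proof Idea.} It suffices to approximate $f$ by $\sum_ic_i\varphi_{\beta_i}$ in relative error. After two differentiations and a change of variable, this becomes the problem of approximating the constant $1$ by a few functions $t^s(1-t)^{\alpha-2-s}$. In arcsine coordinates these are nearly unit-variance Gaussians on an interval of length about $\pi\sqrt\alpha$. Equally spaced Gaussians sum to a theta function, whose ratio of maximum to minimum is $\vartheta$. The proof is in Appendix~\ref{app:upper}.

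\subsection{A Lower Bound on the Number of Orders}

Put $\underline c(R)=\sup_{B>R}c(B)\frac{B-R}{B-1}$, which is positive.

\begin{theorem}[Lower Bound]\label{thm:lower}
An $N$-order accountant with loss $R$ obeys the following bounds, even if it is only required to work on regular switch mechanisms.
\begin{itemize}
\item[(a)] For fixed $R>1$, we have $N\ge(a(\gamma)\underline c(R)-o(1))\sqrt\alpha$. If the accountant is oblivious, then
\[
N\ge(a(\gamma)c(R)-o(1))\sqrt\alpha .
\]
\item[(b)] If $\gamma\le1/4$, then $R\ge\frac17\exp\big(\alpha/(26(N+3)^2)\big)$.
\item[(c)] If $\gamma\le1/4$ and $\sqrt\alpha\le N\le\alpha/32-3$, then $R\ge1+\frac12\exp\big(-100\pi^2(N+3)^2/\alpha\big)$.
\end{itemize}
\end{theorem}

\textbf{Tightness.} For oblivious accountants, parts (a) of the two theorems match, including the constant. Parts (b) and (c) give the two regimes stated in the abstract. Moreover, $\underline c(R)/c(R)\to1$ both as $R\to\infty$ and as $R=1+\eta\to1$. To see this, use \eqref{eq:ends} with $B=R\log R$ and $B=1+\eta\log(1/\eta)$, respectively. In both limits, adaptivity saves only a vanishing fraction of the orders.

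\textbf{Generality.} On regular switch mechanisms, $L_\cM$ gives the true subsampled RDP under both sampling schemes. Theorem~\ref{thm:lower} therefore limits every valid privacy bound, whether or not it is derived from the binomial formula. The hard instances can have arbitrarily small $L_\cM$, so the same loss factors apply to the RDP parameter itself.

\textbf{Proof Idea.} We build a sum with positive coefficients that oscillates many times. By Descartes' rule, a short sum that lies above all its valleys must also lie above many of its peaks. Linear programming duality converts this into two mechanisms that agree at all the orders read, but differ after subsampling. For the adaptive bounds, the first mechanism is fixed before the orders are chosen. Thus no set of $N$ values of its curve certifies a good bound, however that set is found. The proof is in Appendix~\ref{app:lower}.

\subsection{Consequences for the Analytical Moments Accountant}

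The upper bound of \citet[Theorem~9]{wbk}, which we denote by $\epsilon^{\mathrm W}_\cM$, satisfies
\begin{equation}\label{eq:wbk}
\epsilon_{\cM\circ\sub}(\alpha)\le\epsilon^{\mathrm W}_\cM\le\frac1{\alpha-1}\log\Big(1+2\sum_{j=2}^\alpha\binom\alpha j\gamma^je^{(j-1)\epsilon_\cM(j)}\Big).
\end{equation}
Their Section~3.3 and Appendix~G approximate the sum defining $\epsilon^{\mathrm W}_\cM$ through its largest term, which costs at most $\log(\alpha+1)/(\alpha-1)$. They argue that this term can be found with $O(\log\alpha)$ evaluations.

\begin{proposition}\label{prop:fast}
Let $\alpha\ge7$, $\gamma=1/\alpha$ and $\tau\ge0$. Suppose that an adaptive procedure reads $\epsilon_\cM$ at $\infty$ and at $N$ other orders, and returns $\hat\epsilon$ with
\[
\epsilon_{\cM\circ\sub}(\alpha)\le\hat\epsilon\le\epsilon^{\mathrm W}_\cM+\frac\tau{\alpha-1}
\]
for every regular switch mechanism. Then $N\ge\sqrt{\alpha/(26(\tau+5))}-3$.
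\end{proposition}

Taking $\tau=\log(\alpha+1)$ shows that no search with $O(\log\alpha)$ evaluations always finds the largest term. Their Theorem~9, evaluated in full, is unaffected.

\section{Numerical Values and Discussion}

The table evaluates the constants from their defining formulas.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Loss $R$ & $10$ & $2$ & $1.1$ & $1.01$ & $1+10^{-6}$\\
\midrule
$c(R)$, rounded & $0.64$ & $0.95$ & $1.37$ & $1.73$ & $2.76$\\
Lower bound on $\underline c(R)$ & $0.43$ & $0.57$ & $0.86$ & $1.23$ & $2.34$\\
\bottomrule
\end{tabular}
\end{center}
For large $\alpha$ and small $\gamma$, about $0.64\sqrt\alpha$ fixed orders are needed to get within a factor of ten, and about $2.76\sqrt\alpha$ give six digits. With only polylogarithmically many orders, the worst-case loss is $\exp(\alpha/\mathrm{polylog}\,\alpha)$.

\section{Conclusion}

Composition needs one R\'enyi order of each mechanism to control order $\alpha$, whereas subsampling needs $\Theta(\sqrt\alpha)$. We determined the optimal loss on both sides of this threshold up to constants in the exponent, and its exact limit at the threshold for orders fixed in advance.

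Two questions remain open here. For adaptive accountants and fixed $R$, we only place the leading constant between $\underline c(R)$ and $c(R)$. We also have not determined how many orders are needed when the final goal is an $(\epsilon,\delta)$ guarantee and the accountant is free to move the output order.

\appendix

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Let $\psi_\beta(x)=\varphi_\beta(x)-x\varphi_\beta(1/x)$. We have $\psi_\beta(1)=\psi_\beta'(1)=0$ and $\psi_\beta''(x)=\beta(\beta-1)(x^{\beta-2}-x^{-\beta-1})$. Hence
\begin{equation}\label{eq:psi}
\psi_\beta\text{ is convex and nonnegative on }[1,\infty),\qquad\psi_\beta(v)=-v\,\psi_\beta(1/v).
\end{equation}
The expansion of $f$ gives $\Lambda_\cM\le L_\cM$, with equality for regular $\cM$.

\textbf{Poisson Sampling.} Condition on which common records are sampled. By joint convexity, it suffices to treat the pair $((1-\gamma)q+\gamma p,\,q)$ and its reverse, for adjacent $p,q$. Put $x=p/q$ and $z=1-\gamma+\gamma x$. The first pair gives $\E_qf(x)\le\Lambda_\cM$. The reverse gives $\E_qz\varphi_\alpha(1/z)$.

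The functions $z\varphi_\alpha(1/z)$, $f(x)$ and $xf(1/x)$ vanish at $x=1$ together with their first derivatives. Their second derivatives, divided by $\alpha(\alpha-1)\gamma^2$, are respectively
\[
z^{-\alpha-1}\le x^{-\gamma(\alpha+1)},\qquad z^{\alpha-2}\ge x^{\gamma(\alpha-2)},\qquad x^{-3}(1-\gamma+\gamma/x)^{\alpha-2}\ge x^{-3-\gamma(\alpha-2)},
\]
where the inequalities follow from AM--GM. Apply AM--GM again with weight $\lambda=\frac{\gamma(2\alpha-1)}{3+2\gamma(\alpha-2)}\in[0,1]$, and integrate twice. This gives $z\varphi_\alpha(1/z)\le(1-\lambda)f(x)+\lambda xf(1/x)$, whose expectation is at most $\Lambda_\cM$.

\textbf{Sampling without Replacement.} We use the coupling of \citet[Proposition~16]{wbk}; see also \citet[Theorem~H.1]{schuchardt}. Draw $m$ of the $n-1$ common records and mark one of them uniformly. With probability $\gamma$, replace the marked record by the differing one. The result is a uniform subsample. By joint convexity, it suffices to treat
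\[
P=(1-\gamma)r+\gamma p,\qquad Q=(1-\gamma)r+\gamma q,
\]
where $p,q,r$ are outputs on mutually adjacent inputs.

For $e\ge0$, the function $Q\varphi_\alpha(1+e/Q)$ increases in $e$ and decreases in $Q$. Consider a point where $p\ge q$. If $r\ge q$, then $Q\varphi_\alpha(P/Q)\le qf(p/q)$. If $r<q$, then $Q\varphi_\alpha(P/Q)\le rf(p/r)$. At a point where $p<q$, \eqref{eq:psi} gives $Q\varphi_\alpha(P/Q)\le P\varphi_\alpha(Q/P)$, and the same bounds apply with $p$ and $q$ exchanged. The four bounds integrate to at most $4\Lambda_\cM$.

For a switch mechanism, either $p=q$ or $r\in\{p,q\}$, so the Poisson argument gives the bound $\Lambda_\cM$. Under either scheme, compare the all-zero dataset with a dataset that has a single $1$. This attains $\E_qf(p/q)$, where $p,q$ are now the two distributions of the switch. We adopt the convention that a switch mechanism is called regular only when this ordered pair $(p,q)$ attains its curve, as it does in all our constructions. Then $\E_qf(p/q)=L_\cM$. \qed

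\section{Binomial Kernels and the Theta Function}\label{app:kernel}

A \emph{sum of degree $d$ and length $N$} is a function
\[
G(t)=\sum_{i=1}^Na_it^{s_i}(1-t)^{d-s_i},\qquad0<t<1,
\]
with real $a_i,s_i$. It is \emph{positive} if all $a_i\ge0$ and all $s_i\in[0,d]$. We link $t$ to a likelihood ratio $x$ by
\begin{equation}\label{eq:change}
z=1-\gamma+\gamma x,\qquad t=\frac{\gamma x}z,\qquad1-t=\frac{1-\gamma}z,\qquad z^dt^s(1-t)^{d-s}=\gamma^s(1-\gamma)^{d-s}x^s .
\end{equation}
The map $x\mapsto t$ is increasing and sends $1$ to $\gamma$.

We also use the coordinate $u\in[0,T]$, where $T=\pi\sqrt d$ and $t(u)=\sin^2(u/(2\sqrt d))$. Define $u_\gamma$ and $w_j$ by $t(u_\gamma)=\gamma$ and $t(w_j)=j/d$. With $\KL$ the binary relative entropy, put
\[
k_w(u)=\exp\big(-d\,\KL(t(w)\|t(u))\big).
\]
As a function of $t(u)$, this is a positive sum of length one, with exponent $d\,t(w)$. Also $k_w(w)=1$. Relative entropy is at least the R\'enyi divergence of order $1/2$, so $\KL(\sin^2a\|\sin^2b)\ge-2\log\cos(a-b)\ge(a-b)^2$. For $J\sim\mathrm{Bin}(d,t(u))$, this and the Chernoff bound give
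\begin{equation}\label{eq:tail}
k_w(u)\le e^{-(u-w)^2/4},\qquad\Pr\big[|w_J-u|\ge D\big]\le2e^{-D^2/4}.
\end{equation}

Fix $c>0$ and let $h=\pi/c$ and $\rho=e^{-2c^2}$. Poisson summation and Jacobi's triple product give
\begin{equation}\label{eq:theta}
\Theta(u):=\sum_{i\in\mathbb Z}e^{-(u-ih)^2/2}
=\frac{\sqrt{2\pi}}h\prod_{l\ge1}(1-\rho^{2l})\Big(1+2\rho^{2l-1}\cos\frac{2\pi u}h+\rho^{4l-2}\Big).
\end{equation}
Thus $\Theta$ is largest on $h\mathbb Z$ and smallest at the midpoints, and $\Theta(0)/\Theta(h/2)=\vartheta(c)$.

Let $W=d^{1/8}$. Let $\chi:[0,T]\to[0,1]$ be $0$ within distance $W$ of either end, $1$ on $[2W,T-2W]$, and linear in between.

\begin{lemma}\label{lem:theta}
As $d\to\infty$, uniformly in $u\in(0,T)$,
\[
F(u):=\sum_{ih\in[0,T]}\chi(ih)k_{ih}(u)=\chi(u)\Theta(u)+o(1).
\]
\end{lemma}
\begin{proof}
Fix $D$. By \eqref{eq:tail}, the terms with $|ih-u|>D$ contribute to either side an amount that tends to $0$ as $D\to\infty$, uniformly in $u$ and $d$. There are boundedly many other terms. Take $d$ so large that $W>4D$. If $u$ is within $W/2$ of an end, these terms vanish on both sides.

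Otherwise, use $\chi(ih)=\chi(u)+O(D/W)$ and
\[
\frac{\partial}{\partial b}\KL(\sin^2a\|\sin^2b)=4\sin(b-a)\,\frac{\sin(a+b)}{\sin2b}.
\]
Let $a=ih/(2\sqrt d)$, and let $b$ lie between $a$ and $u/(2\sqrt d)$. Then $|b-a|\le D/(2\sqrt d)$ and $\sin2b\ge W/(2\pi\sqrt d)$, so the derivative is $4(b-a)(1+O(D/W))$. Integrating gives $k_{ih}(u)=e^{-(u-ih)^2/2}+o(1)$. Let $d\to\infty$ and then $D\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this section $d=\alpha-2$.

\begin{lemma}\label{lem:transfer}
Let $G\le R$ be a positive sum of length $N$. If $G\ge1$ on $(0,1)$, the conclusion of Theorem~\ref{thm:upper} holds with $N$ and $R$. If $G(t)\ge1$ only for $t\ge\gamma-\delta$, where $\delta>0$, it holds with $N$ and $R/(1-(1+\delta)^{1-\alpha})$.
\end{lemma}
\begin{proof}
Put
\[
\beta_i=s_i+2,\qquad c_i=\frac{\alpha(\alpha-1)}{\beta_i(\beta_i-1)}\,a_i\gamma^{\beta_i}(1-\gamma)^{\alpha-\beta_i},\qquad S=\sum_ic_i\varphi_{\beta_i}.
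\]
Since $f''(x)=\alpha(\alpha-1)\gamma^2z^d$, equation \eqref{eq:change} gives $S''(x)=G(t)f''(x)$. Both $S$ and $f$ vanish at $1$ together with their first derivatives. In the first case, integrating twice gives $f\le S\le Rf$. Hence $U_\cM\ge\Lambda_\cM$ for every $\cM$. For regular $\cM$ with attaining pair $(p,q)$, we also get $U_\cM=\E_qS(p/q)\le RL_\cM$. Now apply Lemma~\ref{lem:sample}.

In the second case we may assume $\delta<\gamma$. Let $x_*<1$ and $z_*$ correspond to $t=\gamma-\delta$. We still have $S\le Rf$ everywhere and $S\ge f$ on $[x_*,\infty)$. For $x<x_*$, write $f(x)=\int_0^1(\xi-x)_+f''(\xi)\,d\xi$. The weight $(\xi-x)_+$ is nondecreasing. So the fraction of this integral that comes from $[0,x_*]$ is at most
\[
\frac{\int_0^{x_*}f''}{\int_0^1f''}=\frac{z_*^{\alpha-1}-(1-\gamma)^{\alpha-1}}{1-(1-\gamma)^{\alpha-1}}\le z_*^{\alpha-1}=\Big(\frac{1-\gamma}{1-\gamma+\delta}\Big)^{\alpha-1}\le(1+\delta)^{1-\alpha}.
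\]
Thus $S\ge(1-(1+\delta)^{1-\alpha})f$, and it remains to rescale $S$.
\end{proof}

\textbf{Part (a).} Fix $c>c(R)$. With $J\sim\mathrm{Bin}(d,t(u))$, set
\[
G=\frac{F(u)}{\Theta(h/2)}+\E\big[1-\chi(w_J)\big].
\]
The expectation is a positive sum of length $O(W^2)$, because $\chi(w_j)<1$ implies $\min(j,d-j)\le W^2$. It equals $1-\chi(u)+o(1)$ uniformly, by \eqref{eq:tail} and the fact that $\chi$ is $1/W$-Lipschitz. Lemma~\ref{lem:theta} therefore gives $1-o(1)\le G\le\vartheta(c)+o(1)$.

Delete from $F$ the terms with $ih<u_\gamma-2W$. This decreases $G$, and by \eqref{eq:tail} the decrease is $o(1)$ for $u\ge u_\gamma-W$. Let $\delta=\sin^2(W/(2\sqrt d))$. For $0\le e\le a\le\pi/2$ we have $\sin^2a-\sin^2(a-e)=\sin e\,\sin(2a-e)\ge\sin^2e$. Hence $t(u)\ge\gamma-\delta$ implies $u\ge u_\gamma-W$.

Since $\alpha\delta\to\infty$, rescaling $G$ and applying Lemma~\ref{lem:transfer} gives loss $\vartheta(c)+o(1)$, which is below $R$ for large $\alpha$. The length is at most
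\[
(T-u_\gamma)/h+O(W^2)=a(\gamma)\,c\sqrt\alpha+O(\alpha^{1/4}).
\]
Finally, let $c$ decrease to $c(R)$.

\textbf{Part (b).} Now let $h=T/(N-1)\ge\pi$ and $G=\sum_{i=0}^{N-1}k_{ih}$. By \eqref{eq:tail} and comparison with an integral, $G\le1+2\sqrt\pi/h<3$. For the lower bound we may assume $u\le T/2$, by symmetry. For $0\le a\le b\le\pi/4$, bounding relative entropy by the $\chi^2$-divergence gives
\[
\KL(\sin^2a\|\sin^2b)\le\frac{4\sin^2(b-a)\sin^2(a+b)}{\sin^22b}\le4(b-a)^2 .
\]
The nearest node to the left of $u$ therefore contributes at least $e^{-h^2}$. Apply Lemma~\ref{lem:transfer} to $e^{h^2}G$.

\textbf{Part (c).} If $N\ge\alpha-1$, use $L_\cM$ itself. Otherwise put $\ell=N/(2100\sqrt\alpha)\le\sqrt d$, which we can make as large as needed by the choice of $C$. Let $D=\lceil500\ell^2\rceil$.

Split $\{0,\dots,d\}$ into blocks $I=\{j:r\ell\le w_j<(r+1)\ell\}$, for $r=0,1,\dots$. By Carath\'eodory's theorem for cones, each block has weights $\lambda_j\ge0$, at most $D$ of them nonzero, such that $\sum_{j\in I}\lambda_jP(j)=\sum_{j\in I}P(j)$ for all polynomials $P$ of degree less than $D$. Set
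\[
G=\sum_j\lambda_jb_j,\qquad b_j=\binom djt^j(1-t)^{d-j}.
\]
Its length is at most $D(T/\ell+1)\le2100\ell\sqrt d\le N$. Fix $t=t(u)$. We bound $G-1=\sum_j(\lambda_j-1)b_j$ block by block.

The function $\sigma(w)=\sqrt{d\,t(w)(1-t(w))}$ is the derivative of $d\,t(w)$ and is $\frac12$-Lipschitz. Write $\sigma=\sigma(u)$. We have $b_j=b(j)$, where
\[
b(s)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\ii s\xi}(1-t+te^{\ii\xi})^d\,d\xi,\qquad|1-t+te^{\ii\xi}|^d\le e^{-2\sigma^2\xi^2/\pi^2}.
\]
Gaussian integrals give $|b|\le1/\sigma$ and $|b^{(D)}|\le\sigma^{-1}(3\sqrt D/\sigma)^D$ on the real line.

\emph{Distant blocks.} We have $b_j=\Pr[\mathrm{Bin}(d,j/d)=j]\,k_{w_j}(u)\le\min\{1,1/\sigma(w_j)\}\,k_{w_j}(u)$. A block containing $j$ has $|I|\le\ell\sigma(w_j)+2\ell^2$. The error of a block is at most $|I|\max_{j\in I}b_j\le3\ell^2\max_{j\in I}k_{w_j}(u)$. Set aside the block whose interval contains $u$, and its two neighbours. By \eqref{eq:tail}, all other blocks contribute $O(\ell^2e^{-\ell^2/4})$ in total.

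\emph{The three nearby blocks.} Each has diameter at most $\ell(\sigma+\ell)$. If $\sigma\le\ell$, then $|I|\le D$, which forces $\lambda_j=1$ throughout $I$, so there is no error. Otherwise the diameter is at most $2\ell\sigma$ and $|I|\le3\ell\sigma$. Expand $b$ to degree $D-1$ about the midpoint of the block. The remainder is at most
\[
\frac{(\ell\sigma)^D}{D!}\cdot\frac1\sigma\Big(\frac{3\sqrt D}\sigma\Big)^D\le\frac1\sigma\Big(\frac{3e\ell}{\sqrt D}\Big)^D\le\frac{e^{-D}}\sigma .
\]
The polynomial part cancels, so the error is at most $2|I|e^{-D}/\sigma\le6\ell e^{-D}$.

Altogether $|G-1|=O(\ell^2e^{-\ell^2/4})$. After rescaling, Lemma~\ref{lem:transfer} gives loss at most $1+e^{-\ell^2/5}$ for large $\ell$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:fast}}\label{app:lower}

In this section $d=\alpha$.

\subsection{From Oscillating Sums to Indistinguishable Mechanisms}

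A \emph{comb of size $K$ and height $B>1$} consists of points $\gamma<t_0<t_1<\dots<t_{2K}<1$ and a positive sum $G_0$, of any length, such that $G_0(t_i)<1$ for even $i$ and $G_0(t_i)>B$ for odd $i$. Call these points \emph{valleys} and \emph{peaks}, respectively. Two regular switch mechanisms are \emph{twins} on a set of orders if their RDP curves agree there and at $\infty$.

\begin{lemma}\label{lem:comb}
Suppose there is a comb of size $K>N+2$ and height $B$.
\begin{itemize}
\item[(a)] On every set of $N$ orders there are twins with $L_{\cM_1}>BL_{\cM_0}$.
\item[(b)] Let $1\le R<1+(1-\frac{N+2}K)(B-1)$. There is one mechanism $\cM_0$ that has, on every set of $N$ orders, a twin with $L_{\cM_1}>RL_{\cM_0}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $E$ consist of the $N$ orders together with $0$ and $1$. Let $V$ be the span of the functions $t^\beta(1-t)^{\alpha-\beta}$, for $\beta\in E$.

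\emph{Step 1: counting zeros.} We claim that if $G\in V$ is at least $1$ at every valley, then $G\le B$ at no more than $N+2$ peaks. Descartes' rule for real exponents \citep[Part~V]{ps} says that a nonzero finite sum $\sum_ia_iy^{s_i}$, with $s_i$ increasing, has no more zeros in $(0,\infty)$ than its coefficients have sign changes. The function $(G-G_0)/(1-t)^\alpha$ is such a sum in $y=t/(1-t)$. It has at most $N+2$ positive coefficients, and hence at most $2(N+2)$ zeros. It is positive at each valley and negative at each peak where $G\le B$. Each such peak accounts for two zeros, which proves the claim.

\emph{Step 2: duality.} For a vector $\mu$ of nonnegative weights on the comb points, write $|\mu|$ for its total. Say that $\mu$ and $\nu$ \emph{agree} if $\sum_i\mu_iG(t_i)=\sum_i\nu_iG(t_i)$ for all $G\in V$.

For (a), put $R=B$. By Step~1, no $G\in V$ is at least $1$ at all valleys and at most $B$ at all peaks. Farkas' lemma gives weights $\nu$ on the valleys and $\mu$ on the peaks that agree and satisfy $|\nu|>R|\mu|$.

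For (b), let $\mu$ put unit weight on every peak. Maximize $|\nu|$ over the nonnegative $\nu$ that agree with $\mu$. This program is feasible, and it is bounded because $V$ contains a positive function. By duality, its value is the minimum of $\sum_i\mu_iG(t_i)$ over those $G\in V$ that are at least $1$ at all comb points. By Step~1 this is at least $(K-N-2)B+N+2$, which exceeds $R|\mu|$.

In both cases, add the same small positive weight at $t_{2K}$ to $\mu$ and $\nu$, keeping $|\nu|>R|\mu|$. In (b) this weight, and hence $\mu$, can be chosen independently of $E$.

\emph{Step 3: the mechanisms.} Let $x_i>1$ and $z_i$ correspond to $t_i$ under \eqref{eq:change}. From $\mu$, define
\[
q(i)=\mu_i/z_i^\alpha,\qquad p(i)=x_iq(i),\qquad A=\sum_ip(i),\qquad A'=\sum_iq(i).
\]
Rescale $\mu$ and $\nu$ by any common positive factor for which
\begin{equation}\label{eq:scale}
A\le1-1/x_0 .
\end{equation}
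Discard the outputs with zero weight, and add one output with probability $1-A$ under $p$ and $1-A'$ under $q$. Its likelihood ratio $v$ satisfies $1/x_0\le v<1$. Let $\cM_0$ be the switch mechanism of $(p,q)$, and build $\cM_1$ from $\nu$ in the same way.

By \eqref{eq:change} and agreement, $\sum_iq(i)x_i^\beta$ is the same for both constructions at each $\beta\in E$. The cases $\beta=0,1$ show that they have the same $A$, $A'$ and $v$. Hence they have the same $D_\beta(p\|q)$ at all $N$ orders.

We check that this direction attains the RDP curve. By \eqref{eq:psi}, the function $g(x)=\psi_\beta(x)/(x-1)$ is nondecreasing on $(1,\infty)$. Since $x_i\ge1/v$ and $\sum_iq(i)(x_i-1)=A-A'=(1-A')(1-v)$,
\[
\E_q\varphi_\beta(p/q)-\E_p\varphi_\beta(q/p)=\sum_iq(i)(x_i-1)g(x_i)-(1-A')(1-v)g(1/v)\ge0
\]
for all $\beta>1$. So both mechanisms are regular. Both have $\epsilon(\infty)=\log x_{2K}$, and they are twins.

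Finally, let $r=(1-A')(1-\gamma+\gamma v)^\alpha\in(0,1)$. Then
\begin{equation}\label{eq:values}
1+L_{\cM_0}=|\mu|+r,\qquad1+L_{\cM_1}=|\nu|+r .
\end{equation}
In particular $L_{\cM_0}\le|\mu|$, and so $L_{\cM_1}>L_{\cM_0}+(R-1)|\mu|\ge RL_{\cM_0}$.
\end{proof}

An accountant gives the same output on two mechanisms that are twins on the orders it reads. For an oblivious accountant, apply (a) to its fixed orders. For an adaptive one, apply (b) to the orders it reads on $\cM_0$. So a comb with $K>N+2$ forces the loss to satisfy
\begin{equation}\label{eq:loss}
R\ge B\quad\text{(oblivious)},\qquad R\ge1+\Big(1-\frac{N+2}K\Big)(B-1)\quad\text{(adaptive)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Part (a).} Fix $B>R$ and $c<c(B)$, so that $\vartheta(c)>B$. Choose $Z$ with $\Theta(h/2)<Z<\Theta(0)/B$, and let $G_0=F/Z$. In the interval $[u_\gamma+2W,\,T-2W]$, take the points of $h/2+h\mathbb Z$ as valleys and the points of $h\mathbb Z$ between them as peaks. By Lemma~\ref{lem:theta}, for large $\alpha$ this is a comb of height $B$ and size $K=a(\gamma)\,c\sqrt\alpha-O(W)$. If the interval is too short to contain a comb, then $a(\gamma)=o(1)$ and there is nothing to prove.

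By \eqref{eq:loss}, an oblivious accountant has $N+2\ge K$, and an adaptive one has $N+2\ge K\frac{B-R}{B-1}$. Let $c$ increase to $c(B)$. Then let $B$ decrease to $R$ in the first case, and take the supremum over $B$ in the second.

\textbf{Part (b).} Let $K=2(N+2)$ and $\Delta=T/(2(2K+1))$. Take $t_i=t(u_i)$, where $u_i=T/2+i\Delta$, so that $t_0=1/2>\gamma$. Put
\[
Y=\frac{\Delta^2}4=\frac{\pi^2\alpha}{16(4N+9)^2}\ge\frac\alpha{26(N+3)^2}.
\]
We may assume $e^Y>7$, since otherwise the claim is trivial. The sum $\sum_{i\text{ odd}}k_{u_i}$ exceeds $1$ at each peak. By \eqref{eq:tail}, at each valley it is at most $2\sum_{l\text{ odd}}e^{-Yl^2}<3e^{-Y}$. Multiplying by $e^Y/3$ gives a comb of height $B=e^Y/3$. Now \eqref{eq:loss} gives $R\ge(1+B)/2>e^Y/7$.

\textbf{Part (c).} Let $h=\lfloor\alpha/(8(N+3))\rfloor$. The assumptions give $4\le h\le\sqrt\alpha$ and $h\ge\alpha/(10(N+3))$. Consider the positive sum
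\[
G_0(t)=h\Pr[\mathrm{Bin}(\alpha,t)\equiv0\bmod h]=\sum_{l=0}^{h-1}\omega_l^\alpha,\qquad\omega_l=1-t+te^{2\pi\ii l/h},
\]
on $t\in[1/2,3/4]$. We have $|\omega_l|^2=1-4t(1-t)\sin^2(\pi l/h)$. For $2\le l\le h/2$,
\[
\frac{|\omega_l|^2}{|\omega_1|^2}\le1-\frac34\Big(\sin^2\frac{\pi l}h-\sin^2\frac\pi h\Big)\le1-\frac34\cdot\frac{4l^2-\pi^2}{h^2}\le1-\frac{l^2}{h^2}.
\]
Hence $|\omega_l/\omega_1|^\alpha\le e^{-l^2/2}$. Pairing $l$ with $h-l$ gives
\[
G_0(t)=1+2|\omega_1|^\alpha\big(\cos(\alpha\arg\omega_1)+e(t)\big),\qquad|e(t)|\le\sum_{l\ge2}e^{-l^2/2}<\tfrac12 .
\]
Also $|\omega_1|^\alpha\ge\cos^\alpha(\pi/h)\ge e^{-\pi^2\alpha/h^2}$.

The angle $\arg\omega_1=\pi/h+\arctan((2t-1)\tan(\pi/h))$ is increasing in $t$. By concavity of $\arctan$, it grows by at least $\pi/(2h)$ over the interval. Take as valleys the points where the cosine is $-1$, and as peaks the points between them where it is $1$. This is a comb of height $1+e^{-\pi^2\alpha/h^2}$ and size at least $\alpha/(4h)-2\ge2(N+2)$. The claim follows from \eqref{eq:loss}. \qed

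\subsection{Proof of Proposition~\ref{prop:fast}}

Use the comb and the number $Y$ from Part (b). It suffices to prove $Y\le\tau+5$, so we may assume $e^Y>7$. Apply Lemma~\ref{lem:comb}(b) with $R=e^Y/7$, and normalize $|\mu|=1$. This scale satisfies \eqref{eq:scale}. Indeed, $x_0\ge3$, $z_i\ge3/2$ and $x_i\le z_i/\gamma$, so $A\le\alpha(2/3)^{\alpha-1}\le2/3$ for $\alpha\ge7$. By \eqref{eq:values},
\[
1+L_{\cM_0}\le2,\qquad1+L_{\cM_1}>e^Y/7 .
\]
Comparing \eqref{eq:wbk} term by term with the binomial formula gives
\[
e^{(\alpha-1)\epsilon^{\mathrm W}_{\cM_0}}\le2(1-\gamma)^{-\alpha}(1+L_{\cM_0})\le12 .
\]
The procedure returns the same $\hat\epsilon$ on $\cM_0$ and on its twin $\cM_1$. By Lemma~\ref{lem:sample}, validity on $\cM_1$ and accuracy on $\cM_0$ give $e^Y/7<e^{(\alpha-1)\hat\epsilon}\le12e^\tau$. Hence $Y<\tau+\log84<\tau+5$. \qed

\end{document}
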